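# $\ell^2$ Inference for Propagating Change Points: Minimax Detection and Dating of Weak Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far weak changes can be pooled across a panel when they reach different series at different times. The $p$ series occupy a cube in $\mathbb Z^v$, the jumps have unknown signs, and the break time is an unknown Lipschitz function of location. For Gaussian errors, we find the minimax detection boundary up to constants in every dimension. With a fixed lag between neighbors, the panel is worth $p^{1-1/v}$ synchronized series if $v\ge2$, and $\log p\,\log\log p$ series if $v=1$. We also find how accurately the breaks can be dated when no group of nearly synchronized series reveals them. The case $v=1$ closes the gap in the lattice trail problem of Arias-Castro, Candès, Helgason and Zeitouni: the threshold for a path of length $m$ has order $(\log m\log\log m)^{-1/2}$, strictly between the known upper and lower bounds.

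## 1 Introduction

Many changes travel. An epidemic moves from one region to the next, and a tremor reaches the stations of an array in turn. When the effect on each series is small, detection depends on pooling many series, and the unknown delays obstruct the pooling.

The theory for simultaneous changes is well developed; see Enikeeva and Harchaoui (2019), Liu, Gao and Samworth (2021), and Pilliat, Carpentier and Verzelen (2023). Our starting point is Li, Chen, Wang and Wu (2024). Their Two-Way MOSUM aggregates squared moving sums over spatial neighborhoods in $\mathbb Z^v$. With windows of length $w$, it detects a jump of size $\vartheta$ shared by $p$ series once $w\vartheta^2\gg\sqrt{\log(n)/p}$, whatever the signs. Wu (2026) studies the calibration of such statistics under strong cross-sectional dependence. The gain from large $p$ requires the series in a neighborhood to break together. Yet the COVID-19 analysis of Li et al. finds different dates in different regions. We ask what remains of the gain when the dates vary from site to site.

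Raghavan and Veeravalli (2010) and Cai and Wang (2023) treat spreading changes under specified propagation mechanisms. Tang, Zhuang and Zhou (2026) date heterogeneous breaks that can be screened one series at a time. Korostelev and Tsybakov (1993) and Bonnerjee, Karmakar and Michailidis (2026) localize boundaries and patches whose contrast has a common sign. These results do not cover individually invisible jumps of unknown sign along an unknown front.

The closest mathematical work is on thin anomalous sets in networks (Addario-Berry et al., 2010; Arias-Castro, Candès and Durand, 2011). Arias-Castro, Candès, Helgason and Zeitouni (2008) consider a directed path of length $m$ in a planar Gaussian array, with mean $\mu$ on the path. They show that it is detectable if $\mu\sqrt{\log m}\to\infty$, and undetectable if $\mu\log m\sqrt{\log\log m}\to0$. Chatterjee and Zeitouni (2018) extend the upper bound to an unknown starting point. To our knowledge, the order of the threshold has remained open.

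We make three contributions. Theorem 1 gives the detection boundary for Lipschitz fronts in every dimension. Theorem 2 gives the dating error for weak fronts, which is polynomial in the inverse signal strength for $v\ge2$ and nearly exponential for $v=1$. Corollary 1 determines the order of the trail threshold. Two new ideas are needed when $v=1$:

- Every Lipschitz path has a long stretch that is unusually straight on all scales. Searching for this stretch beats the rate $(\log m)^{-1/2}$.
- A least favorable path has as its velocity the height of a branching random walk on the two-dimensional sphere.

*Roadmap.* Section 2 states the main theorems. Section 3 constructs the procedures and states the two propositions behind them. Section 4 treats lattice trails. Proofs are in the Appendix.

*Notation.* We write $|\cdot|_\infty$ and $|\cdot|_2$ for the maximum and Euclidean norms, $|A|$ for cardinality, and $[m]=\{1,\dots,m\}$. Lipschitz constants refer to $|\cdot|_\infty$. Positive constants $c,C$ may change from line to line. They depend at most on $v$, the error level $\alpha$ and the constant $c_0$ below. We write $a\asymp b$ if $c\le a/b\le C$.

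## 2 Testing and Estimating Propagating Change Points

We observe
$$Y_t(\ell)=\mu_\ell(t)+\epsilon_t(\ell),\qquad t\in[n],\quad \ell\in[L]^v,\quad p=L^v.$$
An integer $w$ measures the spacing of breaks within a series, and $\kappa\ge0$ bounds the lag between neighboring series.

**Definition 1** (Front). A front is a $\kappa$-Lipschitz map $\tau:[L]^v\to[2w,n-2w]$.

**Assumption 1** (Errors). The array $(\epsilon_t(\ell))$ is centered Gaussian. Its covariance matrix is known and has eigenvalues in $[1/c_0,c_0]$.

**Assumption 2** (Design). We have $w\ge8$, $\kappa\le w/8$, $n\ge20(w+\kappa L)$, and $H:=\log\{n/(w+\kappa L)\}\le p$.

**Remark 1** (Reduction to white noise). Assumption 1 allows temporal and spatial dependence. Adding independent Gaussian noise turns the given covariance into $c_0I$, and turns $I/c_0$ into the given covariance. It therefore suffices to prove all bounds for i.i.d. $N(0,1)$ errors.

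### 2.1 Detection Boundary

Under $\mathcal H_0$, each $\mu_\ell$ is constant. The alternative $\Theta(\vartheta)$ consists of the means for which there is a front $\tau$ with the following property. Each $\mu_\ell$ is constant on $(\tau(\ell)-2w,\tau(\ell)]$ and on $(\tau(\ell),\tau(\ell)+2w]$, and the two values differ by at least $\vartheta$ in absolute value. Elsewhere the means are arbitrary, so further breaks are allowed. The minimax risk is
$$\mathcal R(\vartheta)=\inf_{\text{tests}}\Big\{\sup_{\mathcal H_0}\mathbb P(\text{reject})+\sup_{\Theta(\vartheta)}\mathbb P(\text{accept})\Big\}.$$
For $r\ge1$, let
$$\Psi_1(r)=\log(er)\,\log\{e\log(er)\},\qquad \Psi_v(r)=r^{v-1}\quad(v\ge2).$$
Define
$$\lambda=w\vartheta^2,\qquad R=\max\Big\{1,\frac{\kappa L}{wH^{1/v}}\Big\},\qquad \lambda_*^2=\frac Hp\cdot\frac{R^v}{\Psi_v(R)}.$$

**Theorem 1** (Minimax detection). *Suppose that Assumptions 1 and 2 hold, and let $\alpha\in(0,1/2)$. Then*
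$$\mathcal R(\vartheta)\le\alpha\quad\text{if }\lambda\ge C\lambda_*,\qquad \mathcal R(\vartheta)\ge1-\alpha\quad\text{if }\lambda\le c\lambda_*.$$

There are three regimes.

| Regime | $\lambda_*^2$ |
|---|---|
| $\kappa L\le wH^{1/v}$ | $H/p$ |
| $\kappa L>wH^{1/v}$, $v\ge2$ | $(\kappa/w)\,(H/p)^{1-1/v}$ |
| $\kappa L>wH$, $v=1$ | $(\kappa/w)\big/\Psi_1\{\kappa p/(wH)\}$ |

The first line is the synchronous rate of Li et al. (2024), with $H$ in place of $\log n$. It persists until the total lag reaches $wH^{1/v}$. Beyond that point, the unknown delays cost one spatial dimension. On a line, only a logarithmic benefit from large $p$ survives.

### 2.2 Estimation of the Front

To make the front identifiable, we consider a single *wave*,
$$\mu_\ell(t)=\mu_{\ell,0}+\gamma_\ell\mathbf 1\{\tau(\ell)<t\le\tau(\ell)+2w\},\qquad|\gamma_\ell|\ge\vartheta.\tag{1}$$
Waves belong to $\Theta(\vartheta)$. The loss is $d(\hat\tau,\tau)=p^{-1}\sum_\ell|\hat\tau(\ell)-\tau(\ell)|$. Put
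$$\iota=\lambda^2(w/\kappa)^v.$$
Up to constants, $\iota$ is the squared signal-to-noise ratio of an $\ell^2$ statistic over a cube on which the lag is at most $w$. When $R>1$,
$$(\lambda/\lambda_*)^2=\iota\,\Psi_v(R).\tag{2}$$

**Theorem 2** (Minimax dating of weak fronts). *In the setting of Theorem 1, suppose that $\lambda\ge C\lambda_*$ and $\iota\le c$. Take suprema over all waves (1).*

*(i) Some estimator satisfies $\sup\mathbb P\{d(\hat\tau,\tau)>Cw\Psi_v^{-1}(C/\iota)\}\le\alpha$.*

*(ii) Every estimator satisfies $\sup\mathbb P\{d(\hat\tau,\tau)\ge cw\Psi_v^{-1}(c/\iota)\}\ge1-\alpha$.*

Thus the minimax error $d_*$ satisfies
$$d_*\asymp w\,\iota^{-1/(v-1)}\quad(v\ge2),\qquad \log(d_*/w)\asymp\frac1{\iota\log(1/\iota)}\quad(v=1).$$
However weak the wave is, a sufficiently large network dates it with an average error that does not grow with the network.

**Remark 2** (Comparison with the Two-Way MOSUM). Take a wave with $|\gamma_\ell|=\vartheta$ and $\tau(\ell)=t_0+\kappa\ell_1$. Over a cube of side $s$, with any bandwidth, the squared means of the normalized moving sums add up to at most $C\lambda s^{v-1}\min(s,w/\kappa)$. The null standard deviation of the $\ell^2$ statistic has order $s^{v/2}$. For $v\le2$, every such window therefore has standardized mean at most $C\sqrt\iota$. Theorems 1 and 2 give detection and dating even as $\iota\to0$.

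**Remark 3** (Scope). We do not identify sharp constants. The procedures use $w$ and $\kappa$, and the estimator also uses $\vartheta$. For $v=1$, one step solves a finite minimax problem. We make no claim of computational efficiency.

## 3 Testing and Estimation via Scans Along Fronts

### 3.1 $\ell^2$-Based Statistics

From now on the noise is white. Let $h=\min\{L,\lfloor w/(4\kappa)\rfloor\}\ge2$ and $N=\lfloor L/h\rfloor$. We always have $\kappa h\le w/4$ and $2\kappa L/w\le N\le8RH^{1/v}$. In addition,
$$R>1\quad\Longrightarrow\quad\kappa h\ge w/8,\quad N\ge2RH^{1/v}.\tag{3}$$
The *cell* $x\in[N]^v$ consists of the sites in $\prod_i(h(x_i-1),hx_i]$. For integers $1\le y\le n/w-1$, define
$$V_y(\ell)=\frac1{\sqrt{2w}}\sum_{t=1}^w\{Y_{yw+t}(\ell)-Y_{yw+1-t}(\ell)\},\qquad Q(x,y)=\sum_{\ell\in\text{cell }x,\ \ell_1\equiv y\ (\mathrm{mod}\ 2)}V_y(\ell)^2.$$
The parity restriction makes the windows of each series disjoint. Hence the $Q(x,y)$ are independent noncentral chi-squared variables, each with between $h^v/3$ and $h^v$ degrees of freedom. They are central under $\mathcal H_0$.

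Under the alternative, let $f(x)=\lfloor\tau(hx)/w+1/2\rfloor$. This is a 1-Lipschitz integer-valued function. Each front break in cell $x$ lies within $w/2+w/4+1\le7w/8$ of $wf(x)$. Therefore
$$Q(x,f(x))\text{ has noncentrality at least }\lambda h^v/384.\tag{4}$$
Let $\sigma(x,y)=\pm1$ according as $Q(x,y)$ is above or below its null median. For $y$ outside the observed range, use independent fair signs. By (3), (4) and Lemma 1 in the Appendix, when $R>1$,
$$\mathbb E\sigma(x,y)\ge0\ \text{ for all }(x,y),\qquad\mathbb E\sigma(x,f(x))\ge c\min(1,\sqrt\iota).\tag{5}$$

Next fix an integer $1\le r\le R$ and let $M=\lfloor N/r\rfloor$. Group the cells into *blocks* $X\in[M]^v$ of side $r$. The *box* $(X,k)$ is the product of block $X$ and the times $y\in[(k-1)r,(k+2)r)$. The function $F(X)=\lfloor f(rX)/r\rfloor$ is 1-Lipschitz, and the graph of $f$ over block $X$ lies in box $(X,F(X))$.

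Let $\mathcal F$ be the class of 1-Lipschitz maps from $[M]^v$ to $\{0,\dots,\lfloor n/(wr)\rfloor\}$. Since $n/w\le2Ne^H$, counting along a spanning tree gives
$$|\mathcal F|\le\{n/(wr)+1\}3^{M^v}\le\exp(H+4M^v).\tag{6}$$

### 3.2 Local Tests

The following proposition says how large a box must be to reveal a front.

**Proposition 1** (Local test). *For $\delta\in(0,1)$ there are $C_1$ and $r_0$, depending on $\delta$ and $v$, with the following property. Let $r\ge r_0$, $\eta\in(0,1]$ and $\eta^2\Psi_v(r)\ge C_1$. Consider independent signs indexed by $[r]^v\times[3r]$. There is a $\{0,1\}$-valued function $T$ of these signs such that:*

*(i) $\mathbb P(T=1)\le\delta$ if all means are zero;*

*(ii) $\mathbb P(T=0)\le\delta$ if all means are nonnegative and are at least $\eta$ on the graph of some 1-Lipschitz $f:[r]^v\to[3r]$.*

*For $v=1$, the constant $C_1$ is absolute.*

For $v=1$ we iterate quadratic statistics across scales, an idea of Chatterjee and Zeitouni (2018) that builds on Lacoin (2010). On a general path, each of the $J\approx\log_2r$ scales contributes one unit of information. We find a stretch on which the slopes $i$ scales below its length vary by only $O(i/J)$ on average. On that stretch the contributions add up to $\sum_iJ/i\asymp J\log J$.

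**Algorithm 1** (Detection and dating).

1. Apply the local test to every box, obtaining $T(X,k)$.
2. Say that a set of blocks *supports* $G\in\mathcal F$ if $T(X,G(X))=1$ on at least half of the set. Reject $\mathcal H_0$ if $[M]^v$ supports some $G$.
3. Let $B(X,u)=\{X'\in[M]^v:|X'-X|_\infty\le u\}$. Let $u_G(X)$ be the least $u\in\{0,\dots,M\}$ such that $B(X,u),\dots,B(X,M)$ all support $G$. Set $u_G(X)=\infty$ if there is none.
4. Let $\hat G$ minimize $\sum_Xu_G(X)$ over $\mathcal F$. Set $\hat\tau(\ell)=wr\,\hat G(X)$, where $X$ is the block nearest to $\ell$.

### 3.3 Least Favorable Fronts

The lower bounds require a random front that seldom meets an independent copy of itself.

**Proposition 2** (Fronts with small overlap). *For each $r=2^J$, $J\ge0$, there is a random 1-Lipschitz function $\varphi:\mathbb R^v\to[-r,r]$ with the following property. Let $\varphi'$ be an independent copy, and let*
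$$Z_N=\big|\{x\in[N]^v:|\varphi(x)-\varphi'(x)|\le34\}\big|.$$
*Then, for all $N\ge r$ and $0\le z\le c/\Psi_v(r)$,*
$$\mathbb E e^{zZ_N}\le\exp\{Cz\Psi_v(r)(N/r)^v\}.$$
*For $v=1$ we may take $\varphi(0)=0$.*

The link between overlaps and detection is that of Arias-Castro et al. (2008). They use the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998), and a path of the latter type is one component of our $\varphi$. The sharp order comes from the spherical component. Its velocity is bounded, yet from every state it spreads over a range of order at least $i/J$ within $i$ scales.

## 4 Application: Trails in a Planar Lattice

We observe independent normal variables of unit variance on $\{0,\dots,m\}\times\{-m,\dots,m\}$. Under the null, all means are zero. Under the alternative, the mean is $\mu_m>0$ on the graph of an unknown path with steps $\pm1$, and zero elsewhere. The minimax risk is defined as in Section 2.

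**Corollary 1** (Trail threshold). *Let the starting point of the path be either the origin or unknown. For an absolute constant $C$, the minimax risk tends to zero if*
$$\mu_m\sqrt{\log m\,\log\log m}\ge C.$$
*It tends to one if $\mu_m\sqrt{\log m\,\log\log m}\to0$.*

## Appendix A Technical Proofs

### A.1 Some Useful Lemmas

**Lemma 1** (Chi-squared signs). *If $m_d$ is the median of $\chi_d^2$, then $\mathbb P\{\chi_d^2(\nu)>m_d\}\ge1/2+c\min(1,\nu/\sqrt d)$.*

*Proof.* The law $\chi_d^2(\nu)$ is that of $\chi^2_{d+2K}$, with $K$ Poisson of mean $\nu/2$. Raising $K$ from $j$ to $j+1$ increases the exceedance probability by twice the $\chi^2_{d+2j+2}$ density at $m_d$. Since $m_d\in[d-2/3,d]$, Stirling's formula bounds this below by $c/\sqrt d$ for $j\le\sqrt d$. The total increase is at least $c\,\mathbb E\min(1,K/\sqrt d)\ge c\min(1,\nu/\sqrt d)$. ∎

**Lemma 2** (Monotone tests). *Consider finitely many independent signs and a finite family $\mathcal M$ of nonnegative mean vectors. Suppose that some test of zero means against $\mathcal M$ has risk at most $\delta/2$. Then there is a nonrandomized test with both errors at most $\delta$ against all mean vectors that dominate a member of $\mathcal M$.*

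*Proof.* For a prior $\pi$ on $\mathcal M$, the likelihood ratio $\sum_m\pi(m)\prod_z(1+m_z\sigma_z)$ is increasing in each sign. So the Bayes test is increasing, and its Bayes risk is at most $\delta/2$. By von Neumann's minimax theorem, some mixture of increasing tests has risk at most $\delta/2$ against every $m\in\mathcal M$. Thresholding this mixture at $1/2$ at most doubles each error. The power of an increasing test is increasing in the means. ∎

We also use an elementary bound. For $m$ independent events, each of probability at most $\delta$,
$$\mathbb P(\text{at least half occur})\le(2\sqrt\delta)^m.\tag{7}$$

### A.2 Proof of Theorem 1

*Upper bound.* Take $r=\lfloor R\rfloor$, so that $M^v\le CH$. For $G\in\mathcal F$, sum the observed $Q(x,y)$ over the boxes $(X,G(X))$. The sum is chi-squared with $d_G\le3rp$ degrees of freedom. Reject if it exceeds $d_G+2\sqrt{d_Gu}+2u$ for some $G$, where $u=\log(2|\mathcal F|/\alpha)\le CH$. The level is at most $\alpha/2$, because $\mathbb P(\chi_d^2\ge d+2\sqrt{du}+2u)\le e^{-u}$ (Laurent and Massart, 2000).

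The blocks cover at least $p/4^v$ sites. By (4), the sum for $G=F$ has noncentrality $\nu\ge c\lambda p$, and its variance is $2d_F+4\nu$. Since $H\le p$, Chebyshev's inequality gives power at least $1-\alpha/2$ when $\lambda^2\ge CHR/p$. This proves the upper bound for $v\ge2$, and for $v=1$ with $R$ below any fixed constant.

For $v=1$ and large $R$, use Algorithm 1 with the same $r$. By (2) and (5), Proposition 1 applies with $\eta^2=C_1/\Psi_1(r)$. By (3), $M\ge H$. Tests on different blocks are independent, so (6) and (7) bound the level by $(2e^5\sqrt\delta)^M$. The type II error is at most $(2\sqrt\delta)^M$. Choose $\delta$ small.

*Lower bound.* Use waves with zero baselines and independent fair signs $\gamma_\ell=\pm\vartheta$. Let $\mathsf L_\tau$ be the resulting likelihood ratio against pure noise. If the $\ell$th pulses under $\tau$ and $\tau'$ share $k_\ell$ time points, then
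$$\mathbb E_0\mathsf L_\tau\mathsf L_{\tau'}=\prod_\ell\cosh(\vartheta^2k_\ell)\le\exp\big(2\lambda^2\big|\{\ell:|\tau(\ell)-\tau'(\ell)|<2w\}\big|\big).\tag{8}$$

Suppose that $R>1$. For a power of two $r\le R$, take $\varphi$ from Proposition 2. Let $\psi$ be a fixed 1-Lipschitz function bounded by $N$, and set
$$\tau(\ell)=t_0+\tfrac12\kappa h\,(\psi+\varphi)(\ell/h).\tag{9}$$
This map is $\kappa$-Lipschitz and stays within $\kappa L$ of $t_0$. By (3), $|\tau(\ell)-\tau'(\ell)|<2w$ implies $|\varphi-\varphi'|\le34$ at the lattice point $\lceil\ell/h\rceil$. Also $2\lambda^2h^v\le\iota$. So the mixture $\bar{\mathsf L}$ of $\mathsf L_\tau$ over $\varphi$ satisfies
$$\log\mathbb E_0\bar{\mathsf L}^2\le\log\mathbb E e^{\iota Z_{N+1}}\le C\iota\Psi_v(r)(N/r)^v\qquad\text{if }\iota\Psi_v(r)\le c.\tag{10}$$

Let $\lambda\le\varepsilon\lambda_*$ with $\varepsilon$ small. With $\psi=0$ and $r\in(R/2,R]$, (2) and (10) give $\log\mathbb E_0\bar{\mathsf L}^2\le C\varepsilon^2H$. If $R=1$, the same bound follows from (8) with $\tau\equiv t_0$.

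Finally, choose $t_0$ uniformly among the points $(6j-3)(w+\kappa L)$, $1\le j\le e^H/6$. There are at least $e^H/12$ choices. All give valid fronts, and different choices give disjoint pulses. The chi-squared divergence of the full mixture is at most $12e^{-H}(e^{C\varepsilon^2H}-1)\le C\varepsilon^2$. Hence $\mathcal R(\vartheta)\ge1-C\varepsilon$. ∎

### A.3 Proof of Theorem 2

The assumptions force $R>1$, since $R=1$ would give $\iota\ge(\lambda/\lambda_*)^2$. Thus (2) holds. We also use $\Psi_v(2x)\le C\Psi_v(x)$.

*Proof of (i).* Fix a small $\delta$. Take $r=\lceil\Psi_v^{-1}(C_2/\iota)\rceil$, with $C_2$ so large that Proposition 1 applies through (5). If $\lambda/\lambda_*$ is large, then $r\le R$, and so $M^v\ge H$.

For a wave, $Q(x,y)$ is central when $|y-f(x)|\ge5$. Hence box $(X,k)$ contains only fair signs when $|k-F(X)|\ge10$. Let $E$ be the event that $[M]^v$ supports $F$ and supports no $G$ with $\min_X|G(X)-F(X)|\ge10$. By (6) and (7), $\mathbb P(E)\ge1-\alpha/2$. Since $|B(X,u)|\ge(u+1)/2$ for $u\le M$, (7) also gives $\mathbb E\{u_F(X)\mathbf 1_E\}\le1$.

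Call $u\le M$ *misleading at $X$* if $B(X,u)$ supports some $G$ with $|G(X)-F(X)|\in\{2u+10,2u+11\}$. Such a $G$ stays at distance at least 10 from $F$ on the ball. It has at most $4\cdot3^{|B(X,u)|}$ possible restrictions to the ball. So $u$ is misleading with probability at most $4(6\sqrt\delta)^{|B(X,u)|}$. Let $u^*(X)$ be one plus the largest misleading $u$, or zero if there is none. Then $\mathbb Eu^*(X)\le1$.

On $E$, the whole grid supports $\hat G$, and therefore $|\hat G-F|\le2M+9$ everywhere. If $|\hat G(X)-F(X)|\in\{2u+10,2u+11\}$, then either $u<u_{\hat G}(X)$ or $u$ is misleading. By the minimality of $\hat G$,
$$\sum_X|\hat G(X)-F(X)|\le\sum_X\{9+2u_F(X)+2u^*(X)\}.$$
By Markov's inequality, the left side is at most $CM^v$ with probability at least $1-\alpha$. Each block is nearest to at most $(2rh)^v$ sites, and $|\tau(\ell)-wrF(X)|\le Cwr$ at those sites. Thus $d(\hat\tau,\tau)\le Cwr$.

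*Proof of (ii).* Let $r$ be the largest power of two with $\iota\Psi_v(r)\le\varepsilon$. Place $m=\lfloor N/(Kr)\rfloor^v$ disjoint open cubes of side $Kr$ in $[0,N]^v$. For $\omega\in\{0,1\}^m$, let $\psi_\omega$ be the distance to the complement of the union of the cubes selected by $\omega$. For fixed $K$ and $\varepsilon$, (2) makes $m$ as large as we wish when $\lambda/\lambda_*$ is large.

The Varshamov–Gilbert bound gives $2^{m/8}$ vectors $\omega$ at mutual Hamming distance at least $m/8$. For two of them,
$$p^{-1}\sum_\ell|\psi_\omega-\psi_{\omega'}|(\ell/h)\ge cKr\ge6r$$
if $K=K(v)$ is large. Use the prior (9) with $\psi=\psi_\omega$ and $t_0=3(w+\kappa L)$. Because $|\varphi|\le r$, any estimate with loss below $\kappa hr/2$ identifies $\omega$.

By (10) and Jensen's inequality, the mixture for each $\omega$ has Kullback–Leibler divergence at most $CK^v\varepsilon m$ from pure noise. By Fano's inequality, $\omega$ is misidentified with probability at least
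$$1-\frac{CK^v\varepsilon m+\log2}{(m/8)\log2}.$$
This is at least $1-\alpha$ for small $\varepsilon$ and large $m$. Finally, $\kappa hr/2\ge w\Psi_v^{-1}(\varepsilon/\iota)/32$. ∎

### A.4 Proof of Proposition 1

For $v\ge2$, reject when the sum of the $3r^{v+1}$ signs exceeds $\eta r^v/2$. Hoeffding's inequality bounds both errors by $\exp(-\eta^2r^{v-1}/24)$.

Now let $v=1$. We first find the straight stretch, then construct a polynomial adapted to it, and finally bound its mean and variance.

Choose $J$ with $2^J<r\le2^{J+1}$, and label the first columns $0,\dots,2^J$. Set $\sigma=0$ outside the observed array. We may assume that $J$ is large. By Lemma 2, it suffices to obtain power, for each $f$, against one mean array of our choice lying between $0$ and $\eta\mathbf 1_{\operatorname{graph}f}$.

Given an integer $k\in[J/2,J]$ and a slope $s\in2^{-k}\mathbb Z\cap[-1,1]$, define nested tilings as follows. For $0\le j\le k$, let $W_j$ be the least element of $\{1,2,4,\dots\}$ that is at least $2^j(k-j+1)/(J+1)$. Then $W_0=1$ and $W_j$ is nondecreasing. A *$j$-tile* is a maximal subset of $\mathbb Z^2$ on which $\lfloor x/2^j\rfloor$ and $\lfloor(y-\lfloor sx\rfloor)/W_j\rfloor$ are constant. Tiles with the same first index form a *$j$-column*. The aspect ratio $e_j=2^j/W_j$ satisfies
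$$\frac{J+1}{2(k-j+1)}\le e_j\le\frac{J+1}{k-j+1}.\tag{11}$$

**Lemma 3** (A straight stretch). *For every 1-Lipschitz integer-valued $f$ there are $k$, $s$ and a $k$-column in which the graph of $f$ meets at most $100\cdot2^{k-j}$ $j$-tiles, for every $j\le k$.*

The selection of a maximal slope below is familiar from affine approximation of Lipschitz maps (Bates et al., 1999).

*Proof.* Let $S_j\in[-1,1]$ be the largest chord slope of $f$ over dyadic intervals of length $2^j$. Choose $k$ to maximize $S_j+4j/J$ over $0\le j\le J$. The maximum is at least 3, so $k\ge J/2$. Let $I^*$ attain $s=S_k$, and put $\tilde f(x)=f(x)-sx$.

On a dyadic interval of length $2^j\le2^k$, the increment of $\tilde f$ is at most $u_j=4\cdot2^j(k-j)/J$. The increments at level $j$ inside $I^*$ sum to zero. Their average absolute value is therefore at most $2u_j$.

Any subinterval $[x,x']$ of a level-$j$ interval is a union of dyadic intervals, at most two of each length. Hence
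$$\tilde f(x')-\tilde f(x)\le2\sum_{i\le j}u_i\le U_j:=16\cdot2^j(k-j+1)/J.$$
Comparing each point with both endpoints, we see that the oscillation of $\tilde f$ on a level-$j$ interval is at most $2U_j$ plus its absolute increment. The average oscillation inside $I^*$ is thus at most $40\cdot2^j(k-j+1)/J\le80W_j$. Over an interval with oscillation $o$, the graph meets at most $(o+1)/W_j+2$ tiles. ∎

**Step 1: stages.** Fix $(k,s)$, and put
$$q^*=\lceil6\log_2J\rceil,\quad g=\lceil100\log_2J\rceil,\quad\theta_q=\frac{4^{-q}}{400},\quad A_q=\frac4{\theta_q^2},\quad y_0=\frac{A_0^2}{\eta^2}.$$
Let $j_0=0$. For $q<q^*$, let $j_{q+1}$ be the least integer with
$$\Gamma_q:=\sum_{j=j_q+g}^{j_{q+1}}e_j\ge\max(1,2^{12-q}y_0).$$
By (11), the levels $1\le j\le k-\sqrt J$ have $e_j\le\sqrt J$ and total weight $\sum e_j\ge(J\log J)/5$. The stages use weight at most $2^{13}y_0+q^*(1+g\sqrt J)$, including skipped levels and overshoots. They therefore fit within these levels when $\eta^2\Psi_1(r)$ exceeds an absolute constant.

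Define $y_{q+1}=2^{11}y_q^2/\Gamma_q$. By induction, $y_q\le2^{-q}y_0$ and $y_q/\Gamma_q\le2^{-12}$. Also $y_0\le J^2$ and $2^{11}y_{q+1}\le(2^{11}y_q)^2$. It follows that $y_q\le2^{-J^2}$ for $q\in\{q^*-1,q^*\}$. Set
$$\nu_q=y_q/A_q^2,\qquad\beta_0=0,\qquad\beta_{q+1}=24y_q/\Gamma_q+6A_q^22^{-g}.$$
Since $A_q^2\le CJ^{48}$, we have $\beta_q\le1$ for all $q\le q^*$, and $\beta_{q^*}\to0$ as $J\to\infty$.

**Step 2: the statistic.** For a single site $P$, let $\xi_P=\sigma_P/\eta$. At stage $q$, write $a=j_q$, $b=j_{q+1}$, $D=2^{b-a}$ and $\Gamma=\Gamma_q$. For distinct $a$-tiles $P,P'$, let
$$K(P,P')=\sum_{j=a+g}^b\frac{e_j}{\Gamma}\,2^{a-j}\,\mathbf 1\{P,P'\text{ lie in the same }j\text{-tile}\},$$
and let $K(P,P)=0$. For a $b$-tile $B$, define
$$\xi_B=\frac{A_q}{D}\sum_{P,P'\subset B}K(P,P')\,\xi_P\xi_{P'}.$$
Statistics of distinct tiles at one level are independent. Each is a multilinear polynomial in the signs, with nonnegative coefficients and no constant term. Its expectation is therefore continuous and increasing in the nonnegative mean array.

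A $j$-tile contains $4^{j-a}e_a/e_j$ $a$-tiles. Expanding the square gives
$$\sum_{P'}K(P,P')^2\le\frac{2e_a}{\Gamma^2}\sum_{a+g\le j\le i\le b}e_i2^{j-i}\le\frac{4e_a}\Gamma.\tag{12}$$
Let $\mathcal A$ be a set of $a$-tiles with at most one in each $a$-column, and let $K\mathbf 1_{\mathcal A}(P)=\sum_{P'\in\mathcal A}K(P,P')$. A $j$-tile contains at most $2^{j-a}$ members of $\mathcal A$, and $B$ contains at most $D$. So the level-$j$ part of $K\mathbf 1_{\mathcal A}$ has squared Euclidean norm at most $e_ae_j2^{j-b}D^2/\Gamma^2$ on $B$. By the triangle and Cauchy–Schwarz inequalities,
$$K\mathbf 1_{\mathcal A}\le1,\qquad\sum_{P\subset B}\{K\mathbf 1_{\mathcal A}(P)\}^2\le2D^2e_a/\Gamma.\tag{13}$$

If the $\xi_P$ have means $\bar\xi_P$ and variances $v_P$, then
$$\operatorname{Var}\xi_B=\frac{A_q^2}{D^2}\Big\{2\sum_{P,P'\subset B}K(P,P')^2v_Pv_{P'}+4\sum_{P\subset B}v_P\,(K\bar\xi)(P)^2\Big\}.\tag{14}$$
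Under zero means, $v_P\le\nu_q/e_a$ and (12) imply $\operatorname{Var}\xi_B\le8A_q^2\nu_q^2/(\Gamma e_b)=\nu_{q+1}/e_b$. By induction,
$$\mathbb E_0\xi_P=0,\qquad\operatorname{Var}_0\xi_P\le\nu_q/e_{j_q}\qquad\text{for every }j_q\text{-tile }P.\tag{15}$$

**Step 3: the alternative.** Take $k$, $s$ and the $k$-column from Lemma 3. We construct sets $\mathcal A_q$ of $j_q$-tiles in this column, and mean arrays $0\le m^{(q)}\le\eta\mathbf 1_{\operatorname{graph}f}$ supported on them, such that:

(a) each tile of $\mathcal A_q$ meets the graph, there is at most one in each $j_q$-column, and $|\mathcal A_q|\ge4^{-q}2^{k-j_q}$;

(b) under $m^{(q)}$, $\mathbb E\xi_P=1$ for all $P\in\mathcal A_q$;

(c) under every $0\le m\le m^{(q)}$, $\operatorname{Var}\xi_P\le\nu_q/e_{j_q}+\beta_q\mathbf 1\{P\in\mathcal A_q\}$.

For $q=0$, take the graph over the $k$-column, with mean $\eta$. Suppose that the construction is complete at stage $q$, and write $\theta=\theta_q$.

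Call $P\in\mathcal A_q$ *$j$-crowded* if its $j$-tile contains at least $\theta2^{j-a}$ members of $\mathcal A_q$. By Lemma 3, at most $100\theta2^{k-a}\le|\mathcal A_q|/4$ members are not $j$-crowded. Call $P$ *good* if the levels $j\in[a+g,b]$ at which it is crowded have total weight at least $\Gamma/2$. By Markov's inequality, at least half of $\mathcal A_q$ is good. Since $\theta2^g\ge2$, each good $P$ has $K\mathbf 1_{\mathcal A_q}(P)\ge\theta/4$.

By Lemma 3 again, the $b$-tiles with fewer than $\theta D$ good members contain at most $|\mathcal A_q|/4$ good members in total. The other $b$-tiles therefore occupy at least $|\mathcal A_q|/(4D)$ $b$-columns. Select one from each such column to form $\mathcal A_{q+1}$. This gives (a).

Under $m^{(q)}$, each selected tile $B$ has $\mathbb E\xi_B\ge A_q\theta^2/4=1$. Scale down the means inside $B$ until equality holds, and set all means outside the selected tiles to zero. This defines $m^{(q+1)}\le m^{(q)}$ and gives (b).

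Under $0\le m\le m^{(q+1)}$, the $a$-tiles satisfy $0\le\bar\xi\le\mathbf 1_{\mathcal A_q}$ and $v_P\le\nu_q/e_a+\mathbf 1_{\mathcal A_q}(P)$. By (12)–(14) and $K\le1$,
$$\operatorname{Var}\xi_B\le\frac{A_q^2}{D^2}\Big\{\frac{8\nu_q^2D^2}{\Gamma e_b}+\frac{16\nu_qD}{\Gamma}+2D+\frac{8\nu_qD^2}{\Gamma}+4D\Big\}\le\frac{\nu_{q+1}}{e_b}+\beta_{q+1}.$$
Unselected tiles carry no signal and obey (15). This gives (c).

**Step 4: the test.** Reject if $\xi_B\ge1/2$ for some $(k,s)$ and some $j_{q^*}$-tile $B$ meeting the array. There are at most $r^5$ such statistics, and $e_j\ge1/2$. By (15) and Chebyshev's inequality, the level is at most $8r^52^{-J^2}\to0$.

For each $f$, the set $\mathcal A_{q^*}$ is nonempty. By (b) and (c), the type II error under $m^{(q^*)}$ is at most $4(2\nu_{q^*}+\beta_{q^*})$. This tends to zero uniformly in $f$. Lemma 2 completes the proof. ∎

### A.5 Proof of Proposition 2

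By Jensen's inequality, it suffices to show that $\mathbb E\exp\{cZ_N/\Psi_v(r)\}\le\exp\{C(N/r)^v\}$. We condition on $\varphi'$ throughout. All variables $U$ below are independent and uniform on $[-1,1]$.

**The case $v\ge2$.** The argument is a version of local nondeterminism (Berman, 1973). Let $\varrho(x)=\prod_i(1-|x_i|)_+$ and $a_j=2^{3j/2}r^{-1/2}$. Define
$$\varphi(x)=\frac1{8v}\sum_{j=0}^Ja_j\sum_{z\in\mathbb Z^v}U_{j,z}\,\varrho(2^{-j}x-z).$$
The inner sum is bounded by 1 and is $2v2^{-j}$-Lipschitz. So $\varphi$ is 1-Lipschitz and bounded by $r$.

Let $S$ be a finite set of lattice points, let $x\notin S$ be another, and put $d=\min\{r,\operatorname{dist}(x,S)\}$. If $d\ge2$, take $d/4<2^j\le d/2$ and $z$ nearest to $2^{-j}x$. The corresponding bump is at least $2^{-v}$ at $x$ and vanishes on $S$. Integrating over $U_{j,z}$ gives
$$\mathbb P\big\{|\varphi(x)-\varphi'(x)|\le34\ \big|\ \varphi|_S\big\}\le Cr^{1/2}d^{-3/2}.$$
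This bound is trivial for $d=1$. Since $v\ge2$, its sum over $x\in[N]^v\setminus S$ is at most $Cr^{v-1}(b+|S|)$, where $b=(N/r)^v$. The $m$th factorial moment of $Z_N$ is thus at most $(Cr^{v-1})^mb(b+1)\cdots(b+m-1)$. Hence $\mathbb E(1+z)^{Z_N}\le(1-Cr^{v-1}z)^{-b}$ when $Cr^{v-1}z<1$, which suffices.

**The case $v=1$: construction.** If $J$ is bounded, take $\varphi=0$. Otherwise, use the two dyadic systems
$$\mathcal D_1=\{2^j[m,m+1)\},\qquad\mathcal D_2=\big\{2^j\big([m,m+1)+(-1)^j/3\big)\big\},\qquad0\le j\le J,\ m\in\mathbb Z.$$
Each system is nested. At level $j$, endpoints of the two systems are at least $2^j/3$ apart. So an integer interval $G$ with $6|G|\le r$ lies in a member of one of the systems of length less than $6|G|$.

To each interval $I$ of each system, attach an independent rotation $\Omega_I$, distributed as Brownian motion on $SO(3)$ at time $1/J$. We normalize time so that the induced motion on the sphere $S^2$ is generated by the Laplacian. Then $\mathbb E\Omega_I=e^{-2/J}\mathrm{Id}$. A product of $1\le t\le J$ such rotations sends any unit vector to a point whose density, relative to the uniform law on $S^2$, is at most
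$$\sum_{i\ge0}(2i+1)e^{-i(i+1)t/J}\le CJ/t.\tag{16}$$

Fix a unit vector $\mathbf e$. For an integer $y$ and $i=1,2$, let $I_J\supset\dots\supset I_0$ be the members of $\mathcal D_i$ containing $y$. Define
$$b_i(y)=\langle\mathbf e,\Omega_{I_J}\cdots\Omega_{I_0}\mathbf e\rangle,\qquad b_0(y)=\frac1{J+1}\sum_{I\in\mathcal D_1,\ I\ni y}U_I.$$
For integers $0\le x\le r$, let
$$\varphi(x)=\frac13\sum_{0\le y<x}(b_0+b_1+b_2)(y).$$
Interpolate linearly, reflect about $x=r$ to cover $[0,2r]$, and use independent copies on successive intervals of length $2r$. The result is 1-Lipschitz and bounded by $r$.

**Lemma 4** (One interval). *Let $G$ be an integer interval contained in some $I\in\mathcal D_i$ of length $2^j\le6|G|$. Let $\hat I$ be the ancestor of $I$ that is $t\ge1$ levels higher. Condition on all variables except the rotations of $\mathcal D_i$ indexed by subintervals of $\hat I$, including $\hat I$ itself. Then, for every $a\in\mathbb R$ and $K\ge1$,*
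$$\mathbb P\Big\{\Big|\sum_{y\in G}b_i(y)-a\Big|\le K|G|/J\Big\}\le CK/t.$$

*Proof.* The sum equals $\langle\mathbf e',\Omega\mathbf w\rangle$. Here $\mathbf e'$ is a fixed unit vector, $\Omega$ is the product of the rotations of the $t$ ancestors, and $\mathbf w=\sum_{y\in G}\Omega_I\cdots\Omega_{I_0(y)}\mathbf e$ is independent of $\Omega$.

Put $\rho=e^{-2/J}$. Then $|\mathbb E\mathbf w|_2=\rho^{j+1}|G|\ge e^{-2}|G|$. Suppose that the smallest common interval of $y$ and $y'$ has level $j-u$. The expected inner product of their centered summands is $\rho^{2(j-u)}-\rho^{2(j+1)}\le4(u+1)/J$. For each $y$, there are at most $6|G|2^{-u}$ such $y'$. Therefore $\mathbb E|\mathbf w-\mathbb E\mathbf w|_2^2\le C|G|^2/J$, and $|\mathbf w|_2\ge e^{-3}|G|$ except with probability $C/J\le C/t$.

Given such a $\mathbf w$, the event confines one coordinate of the unit vector $\Omega\mathbf w/|\mathbf w|_2$ to an interval of length $CK/J$. A coordinate of a uniform point on $S^2$ is uniform on $[-1,1]$. By (16), the probability is at most $CK/t$. ∎

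**Joint hitting probabilities.** Fix integers $0=x_0<x_1<\dots<x_m\le r$. The *gaps* are $G_l=\{x_{l-1},\dots,x_l-1\}$, with lengths $d_l$. Let $E$ be the event that $|\varphi-\varphi'|\le34$ at every $x_l$. On $E$, the sum of $b_0+b_1+b_2$ over each gap lies within an absolute constant of a prescribed value.

Call a gap *long* if $d_l\ge J$. Each long gap contains an interval $I^{(l)}\in\mathcal D_1$ of length at least $d_l/4$. The variable $U_{I^{(l)}}$ enters only the $l$th sum, with a coefficient of order $d_l/J$. Integrating it out contributes a factor at most $CJ/d_l$, and leaves a constraint of width $Cd_l/J$ on the rest of that sum.

Condition on the remaining variables $U$. Delete $\lceil d_l/J\rceil$ points from each end of a long gap to obtain $G_l^\circ$. Then $|G_l^\circ|\ge d_l/2$, and the deletion changes the sum of $b_1+b_2$ by at most $8d_l/J$. Consequently,
$$\mathbb P(E)\le\prod_{l\text{ long}}\frac{CJ}{d_l}\cdot\sup_{(a_l)}\mathbb P\Big(\bigcap_{l\text{ long}}E_l\Big),\qquad E_l=\Big\{\Big|\sum_{y\in G_l^\circ}(b_1+b_2)(y)-a_l\Big|\le\frac{Cd_l}J\Big\}.\tag{17}$$

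Order the gaps by decreasing length, breaking ties by position. For gap $l$, consider the nearest gap on each side that is earlier in this order. Let $D_l$ be the smaller of their two lengths, counting a missing gap as having length $r$. Then $d_l\le D_l\le r$. Put
$$t(d,D)=\lfloor\log_2\{D/(6Jd)\}\rfloor.$$

Suppose that gap $l$ is long and $t=t(d_l,D_l)\ge1$. Cover $G_l^\circ$ by an interval $I$ as in Lemma 4. Its ancestor $\hat I$ has length at most $D_l/J$. On each side, at least $D_l/J$ points were deleted from the near end of the nearest earlier gap. Thus $\hat I$ meets no earlier $G_{l'}^\circ$, and the earlier events $E_{l'}$ do not involve the rotations inside $\hat I$. By Lemma 4, the conditional probability of $E_l$ given those events is at most $C/t$.

Multiplying these bounds in (17) gives $\mathbb P(E)\le\prod_l\omega(d_l,D_l)$, where
$$\omega(d,D)=\begin{cases}1,&d<J,\\[1mm]\dfrac{CJ}{d\max\{1,t(d,D)\}},&d\ge J.\end{cases}$$
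Splitting the range of $d$ dyadically, we obtain, uniformly in $D\le r$,
$$\sum_{d\le D}\omega(d,D)\le J+CJ\Big(\log J+\sum_{t=1}^J\frac1t\Big)\le CJ\log J.\tag{18}$$

**Summation.** Arrange the gaps in a binary tree. The root is the first gap in our order, and the two subtrees are built recursively from the gaps to its left and to its right. The parent of a non-root gap $l$ has length $D_l$, and the root has $D_l=r$. There are at most $4^m$ tree shapes. For each shape, sum over the lengths from the leaves upward using (18). This yields
$$\mathbb E\binom{Z_r}{m}\le(CJ\log J)^m\qquad\text{for all }m\ge1.$$
Hence $\mathbb E\exp\{cZ_r/(J\log J)\}\le2$. The overlaps on different intervals of length $2r$ are independent, and each is stochastically dominated by $2Z_r+1$. At most $N/r$ such intervals are needed to cover $[N]$. Since $\Psi_1(r)\asymp J\log J$, the proof is complete. ∎

### A.6 Proof of Corollary 1

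For the upper bound, replace each observation by its sign. The signs have mean at least $c\min(1,\mu_m)$ on the path and mean zero elsewhere. Pad the array with fair signs, and apply Proposition 1 with $r=m+1$. Since $C_1$ does not depend on $\delta$, the risk tends to zero.

For the lower bound, it suffices to treat paths from the origin. Take $\varphi$ from Proposition 2 with $m/4<r\le m/2$. Let $f(x)$ be the integer in $(\varphi(x)-1,\varphi(x)+1]$ with the same parity as $x$. Then $f(0)=0$. Its increments are odd and smaller than 3 in absolute value, so they equal $\pm1$.

Two independent copies of this path share at most $1+Z_m$ sites. If $\mu_m^2\Psi_1(m)\to0$, the mixture likelihood ratio therefore has second moment at most
$$\mathbb E\exp\{\mu_m^2(1+Z_m)\}\le\exp\{C\mu_m^2\Psi_1(m)\}\longrightarrow1.$$
Hence the minimax risk tends to one. ∎
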